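# Congruent Covers - Near-Optimal Pair Decompositions for Gaussians of Polynomial Spread in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

LINSCAN clusters a point cloud by embedding its points as Gaussians and comparing these in pairs. We determine the size, up to a factor $n^{\delta}$, of the best pair decomposition for this task. Fix the dimension $d$ and $\epsilon,\delta>0$, and take $n$ Gaussians on $\mathbb R^d$ of polynomial spread. In expected time $O(n^{2-2/(d+1)+\delta})$ on a real RAM, we cover all pairs by product sets, within each of which the pairs are affine images of one another up to error $\epsilon$. One cover approximates the LINSCAN distance, the Kullback-Leibler divergence, the Bhattacharyya distance and the Fisher-Rao distance. It also yields the approximate DBSCAN hierarchy. For $d\ge2$ we prove that the exponent is optimal for such covers. The main tool is a new bound for sign patterns of determinants. It also detects an intersection between two families of $n$ simplices in $\mathbb R^d$, of any dimensions, within the same time.

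## 1 Introduction

Many methods describe each observation by a local mean and covariance, and then compare observations by a statistical distance. LINSCAN (Dennehy et al., 2024) does so to find seismic faults. It replaces each point by a Gaussian fitted to its neighbors, and runs OPTICS (Ankerst et al., 1999) with the distance

$$
\begin{aligned}
D(P,Q)={}&\tfrac12\big\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-I\big\|_F+\tfrac12\big\|\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}-I\big\|_F\\
&+\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_Q^{-1}}+\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_P^{-1}} .
\end{aligned}
$$

Its authors either compute all pairwise distances or first discard pairs with distant means. Both options are quadratic in the worst case.

In Euclidean space of fixed dimension, the well-separated pair decomposition of Callahan and Kosaraju (1995) avoids this cost. It groups the pairs into a few product sets on which distance is almost constant. In this paper, we find what takes its place for Gaussians.

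### 1.1 Motivating Problem

We want a short description of all distances among $n$ Gaussians, accurate to a factor $1+\epsilon$. It should stay short when the covariances are nearly singular, since linear clusters produce exactly such covariances.

These Gaussians are also the difficult ones. If $P$ is round and $Q$ is concentrated near a line, then $D(P,Q)$ can be governed by how closely the line passes the mean of $P$. The distance matrix therefore encodes incidences between points and lines. In higher dimensions, the relative position of two Gaussians involves incidences between flats of all intermediate dimensions. Such flats have up to about $d^2/4$ degrees of freedom, and general range searching pays for all of them. We show that they cost no more than points and hyperplanes.

### 1.2 Contributions

Throughout, $d$, $\epsilon$ and $\delta$ are fixed.

1. For $n$ Gaussians of polynomial spread, we cover all pairs by blocks of almost congruent pairs. The total size and expected time are $O(n^{2-2/(d+1)+\delta})$ (Theorem 3.1). The approximate DBSCAN hierarchy follows at the cost of a factor $\mathrm{minPts}$ (Corollary 3.5).

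2. For $d\ge2$, we prove that a cover approximating $D$ or the KL divergence within any constant factor may need size $\Omega(n^{2-2/(d+1)}/\log n)$ (Theorem 4.1). The exponent is thus $4/3$ in the plane and $3/2$ in space.

3. We prove that the relative orientations of $n$ subspaces of dimension $k$ and $n$ subspaces of codimension $k$ in $\mathbb R^N$ have a cover of size $O(n^{2-2/N+\delta})$, for fixed $N$ and every $k$ (Theorem 3.2). The general method gives the exponent $2-2/(k(N-k)+1)$.

### 1.3 Notation

All Gaussians $P=\mathcal N(\mu_P,\Sigma_P)$ are nondegenerate. We write $\gamma=\mathcal N(0,I)$ and $\|x\|_A=\sqrt{x^TAx}$. For an invertible affine map $T$, the image of $P$ is $TP$.

The Fisher-Rao distance $\rho$ is the distance of the affine-invariant Riemannian metric
$$ds^2=d\mu^T\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big).$$
Integrating along a path shows that $\rho(P,P')\le t$ implies
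$$e^{-\sqrt2t}\Sigma_P\preceq\Sigma_{P'}\preceq e^{\sqrt2t}\Sigma_P,\qquad \|\mu_P-\mu_{P'}\|_{\Sigma_P^{-1}}\le te^t. \tag{1}$$
So every $\rho$-ball about $\gamma$ has compact closure, and on it $\rho$ is comparable to Euclidean distance in $(\mu,\Sigma)$.

A set of Gaussians has **spread** at most $\Delta\ge2$ if all its members satisfy $\|\mu\|\le\Delta$ and $\Delta^{-1}I\preceq\Sigma\preceq\Delta I$, and distinct members satisfy $\rho\ge1/\Delta$. Polynomial spread means $\Delta=n^{O(1)}$.

A **block** is a nonempty product $A\times B$, and its **weight** is $|A|+|B|$. A **cover** of a set of pairs is a family of blocks, possibly overlapping, whose union contains that set. Its weight is the sum of the weights of its blocks.

Running times refer to a real RAM with square roots. Our algorithms are randomized and always correct. Constants may depend on the fixed parameters, but never on $n$ or $\Delta$.

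## 2 Background: DBSCAN and Polynomial Partitioning

### 2.1 DBSCAN

Let $F$ be a symmetric distance function on a finite set. A point is a **core point** at radius $t$ if at least $\mathrm{minPts}$ points, itself included, lie within $t$ of it. The least such $t$ is its **core distance**. The **clusters** at radius $t$ are the components of the graph that joins core points at distance at most $t$.

This is DBSCAN (Ester et al., 1996) without border points, as in Campello et al. (2013). The clusters at all radii form the **DBSCAN hierarchy**, which OPTICS is designed to display.

### 2.2 Polynomial Partitioning

We use the following case of a theorem of Guth (2015), which extends Guth and Katz (2015).

**Partitioning theorem.** *Let $\Gamma$ be a finite set of affine flats of codimension $j\ge1$ in $\mathbb R^m$, and let $r\ge1$. There is a nonzero polynomial $f$ of degree at most $r$ such that each component of $\{f\ne0\}$ meets at most $C_m|\Gamma|/r^j$ of the flats.*

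We also use three standard facts (Basu et al., 2006; Matoušek, 2002).

- **(F1)** If $f$ has degree at most $r$ on $\mathbb R^m$, then $\{f\neq0\}$ has $O_m(r^m)$ components.
- **(F2)** Sets obtained from a semialgebraic family by a fixed first-order formula, or by taking components, again form a semialgebraic family. They have bounded complexity and boundedly many components. They are defined over the real closure of the field generated by the original coefficients. A point of each nonempty member can be chosen semialgebraically.
- **(F3)** A semialgebraic family has finite VC dimension. Hence, with probability at least $3/4$, a random sample of constant size from a finite set estimates the proportion of that set in every member of the family, within any prescribed constant additive error.

### 2.3 Related Work

**Pair decompositions:** The Euclidean construction extends to doubling metrics (Har-Peled and Mendel, 2006), and approximate DBSCAN is near-linear in fixed Euclidean dimension (Gan and Tao, 2015). Gaussians on the line form a hyperbolic plane, where efficient proximity algorithms are known (Krauthgamer and Lee, 2006). For $d\ge2$ the space of Gaussians is neither doubling nor hyperbolic. The Bregman search structures of Abdullah et al. (2012) and Abdelkader et al. (2019) depend on a distortion parameter of the divergence, which deteriorates as covariances degenerate.

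**Semialgebraic range searching:** A semialgebraic relation between objects with $p$ parameters can be handled with exponent $2-2/(p+1)+\delta$ (see Agarwal et al., 2022). Gaussians have $p=d(d+3)/2$, or one fewer after LINSCAN's normalization. For planar Gaussians and the relation $D\le t$, this gives $5/3$, or $8/5$ after normalization. These bounds are for exact answers and do not depend on the spread. Our exponent $4/3$ is for approximate answers.

**Flats and simplices:** For $k=1$ and $k=N-1$, the exponent in Theorem 3.2 is classical (Matoušek, 1993), as is the idea of alternating between primal and dual space. For lines in $\mathbb R^3$, the exponent $3/2$ appears in Guth and Katz (2015), Aronov and Sharir (2018), and Ezra and Sharir (2022a). In $\mathbb R^4$, the best bounds we know come from Ezra and Sharir (2022b). They have exponent $13/8$ for segments against tetrahedra and $12/7$ for triangles against triangles. We obtain $8/5$ for detection in both problems.

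We borrow two further ideas. Agarwal et al. (2021) compute partitioning polynomials from random samples. Agarwal et al. (2022) decompose a parameter space to record how flat objects meet the cells of a partition.

**Lower bounds:** Our lower bound adapts the random slab argument of Chazelle (1989). Erickson (1996) studied covers by blocks of constant sign as a model for Hopcroft's point-line incidence problem.

## 3 New Algorithm: Congruent Covers

### 3.1 The Cover

The distances that interest us do not change when one affine map is applied to both Gaussians. We therefore approximate the pair itself, up to affine maps.

Call a block **$\epsilon$-congruent** if, for any two of its pairs $(P,Q)$ and $(P',Q')$, some invertible affine map $T$ satisfies
$$\rho(TP,P')+\rho(TQ,Q')\le\epsilon\min\{1,\rho(P,Q)\}.$$

**Theorem 3.1.** *Fix $d\ge1$ and $\epsilon,\delta\in(0,1)$. Given $\Delta$ and $n$ Gaussians on $\mathbb R^d$ of spread at most $\Delta$, one can cover all ordered pairs of distinct members by $\epsilon$-congruent blocks, with weight and expected time*
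$$O\big(n^{2-\frac{2}{d+1}+\delta}(\log\Delta)^{2d+1}\big).$$
*If $d\ge2$ and all means are zero, the exponent of $n$ improves to $2-\frac2d+\delta$.*

The last statement applies to positive definite matrices with the affine-invariant metric. For $3\times3$ diffusion tensors, it gives the exponent $4/3+\delta$.

The proof is in Appendix B. It applies Gaussian elimination to the affine map relating $P$ to $Q$. The resulting entries are ratios of minors, and locating them approximately takes a bounded number of sign tests on determinants.

### 3.2 Motivation of the Construction

The problem is now to group pairs by the outcomes of these tests.

**Theorem 3.2.** *Fix $N\ge2$, $q\ge1$ and $\delta>0$. Let $A$ and $B$ have at most $n$ elements each. For each $\ell\le q$, let $1\le k_\ell\le N-1$, and let $U_a^\ell$ $(a\in A)$ and $V_b^\ell$ $(b\in B)$ be real $N\times k_\ell$ matrices. Then $A\times B$ has a cover of weight $O(n^{2-2/N+\delta})$ such that each of the $q$ functions*
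$$(a,b)\mapsto\operatorname{sign}\det\big((U_a^\ell)^TV_b^\ell\big)\in\{-,0,+\}$$
*is constant on every block. The cover can be found in expected time $O(n^{2-2/N+\delta})$.*

The proof is in Appendix A. The determinant vanishes exactly when two flats in the projective space $\mathbb P^{N-1}$ meet. We partition this space, whose dimension does not depend on $k$.

Two flats that share no cell cannot cross as long as each keeps meeting the same cells. So the sign is constant on a bounded number of blocks containing all such pairs, and only pairs that share a cell need recursion. This step shrinks the two sides at different rates, and transposing the determinant restores the balance.

**Corollary 3.3.** *Fix $d\ge1$ and $\delta>0$. Given two families of $n$ simplices in $\mathbb R^d$, of any dimensions, one can decide in expected time $O(n^{2-2/(d+1)+\delta})$ whether a member of the first meets a member of the second.*

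### 3.3 Behavior of Distance Measures

Call a function $F\ge0$ on pairs of Gaussians **regular** if it is affine-invariant, vanishes on the diagonal, and has a fixed positive power $F_0$ with two properties, for some constants $c,C>0$:

1. $F_0(P,Q)\ge c\min\{1,\rho(P,Q)\}$.
2. If $\rho(P,P')+\rho(Q,Q')\le t\le1$, then $|F_0(P',Q')-F_0(P,Q)|\le Ct\,(1+F_0(P,Q))$.

**Lemma 3.4.** *The distance $D$, the KL divergence, the Bhattacharyya distance and $\rho$ are regular. A regular function varies by a factor $1+O(\epsilon)$ on an $\epsilon$-congruent block.*

**Corollary 3.5.** *In the setting of Theorem 3.1, let $F$ be regular, and count one evaluation of $F$ as one step.*

1. *A $(1+\epsilon)$-approximate nearest neighbor of every member can be found within the time bound of Theorem 3.1.*
2. *If $F$ is symmetric, then within $\mathrm{minPts}$ times that bound one can compute a hierarchy with the following property for all $t$. Every DBSCAN cluster at radius $t/(1+\epsilon)$ lies in an output cluster at level $t$, and every output cluster at level $t$ lies in a DBSCAN cluster at radius $(1+\epsilon)t$.*

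Both proofs are in Appendix C. Building the cover never requires evaluating $\rho$, for which no general closed form is known.

## 4 Lower Bounds

The exponent $2-2/(d+1)$ cannot be improved, even for one distance and a crude approximation.

**Theorem 4.1.** *Fix $d\ge2$ and $\kappa\ge1$, and let $F$ be $D$ or the KL divergence. For all large $n$ there are $2n$ Gaussians on $\mathbb R^d$, of spread $n^{O(1)}$ and with $\|\Sigma\|_2=1$, with the following property. Every cover of their distinct ordered pairs by blocks on which $\max F\le\kappa\min F$ has weight*
$$\Omega\big(n^{2-\frac2{d+1}}/\log n\big).$$

The proof is in Appendix D. By Lemma 3.4, the bound applies to congruent covers.

**Remark (LINSCAN produces these examples).** Replace each Gaussian by $d+1$ points with the same mean and a very small multiple of its covariance. With neighborhoods of size $d+1$, the LINSCAN embedding returns the original Gaussians, each repeated $d+1$ times.

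**Remark (The spread must appear).** Consider $\mathcal N(4^ie_1,I)$ for $i\le n$. On a block where $D$ varies by a factor at most $2$, the larger index of the pair is constant. One side of the block is then a single point, so every cover by such blocks has weight $\Omega(n^2)$.

## 5 Conclusion

For Gaussians of polynomial spread in fixed dimension $d\ge2$, approximate pair decompositions for $D$ and the KL divergence have exponent exactly $2-2/(d+1)$. A single construction attains this exponent for every regular distance.

The lower bound concerns covers and does not apply to all algorithms. The constants in the upper bound come from quantifier elimination and are large, so we make no claim about practical speed. Our blocks may also overlap. Making them disjoint would give exact counting in Corollary 3.3, and we leave this open.

## A Proofs of Theorem 3.2 and Corollary 3.3

Call a family of matrices **generic** if all their entries together are algebraically independent over $\mathbb Q$. We begin with one test and one step of the recursion.

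**Lemma A.1.** *Let $1\le k\le N-1$, let $U_a$ $(a\in A)$ and $V_b$ $(b\in B)$ form a generic family of $N\times k$ matrices, and fix an integer $r\ge1$. In expected time $O_r(|A|+|B|)$, one can cover $A\times B$ by*

- *$O_r(1)$ blocks on which $\det(U_a^TV_b)$ has constant sign, and*
- *at most $Cr^{N-1}$ blocks $A'\times B'$ with $|A'|\le C|A|/r^{k}$ and $|B'|\le C|B|/r^{N-k}$.*

*The constant $C$ depends only on $N$.*

*Proof.* To full-rank $N\times k$ matrices $U$ and $V$, attach the flats
$$\Pi(U)=\mathbb P(\ker U^T),\qquad \Pi'(V)=\mathbb P(\operatorname{im}V)$$
in $\mathbb P^{N-1}$. Their codimensions are $k$ and $N-k$. They meet if and only if $\det(U^TV)=0$.

**The cells.** In an affine chart, apply the partitioning theorem to each of the two families of flats. Let $f$ be the product of the two polynomials, and call the components of $\{f\ne0\}$ *cells*. By (F1) there are at most $Cr^{N-1}$ cells. They are open in $\mathbb P^{N-1}$ and their union is dense, so their closures cover $\mathbb P^{N-1}$.

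For each cell $\omega$, take the block
$$\{a:\Pi(U_a)\text{ meets }\omega\}\times\{b:\Pi'(V_b)\text{ meets }\omega\},$$
unless it is empty. These are the blocks of the second kind, and they have the stated sizes.

**Ordinary matrices.** Let $O_\omega$ be the set of all full-rank $U$ such that $\Pi(U)$ meets $\omega$. This set is open. Call a full-rank $U$ *ordinary* if it lies on the boundary of no $O_\omega$. We claim that
$$U\text{ ordinary and }\Pi(U)\cap\overline\omega\ne\emptyset\quad\Longrightarrow\quad\Pi(U)\cap\omega\ne\emptyset. \tag{2}$$
Indeed, there are rotations $R$ arbitrarily close to the identity that move a given point of $\Pi(U)\cap\overline\omega$ into $\omega$. Since $\Pi(RU)=R\,\Pi(U)$, we get $U\in\overline{O_\omega}$. As $U$ is not on the boundary, $U\in O_\omega$.

Call the components of the set of ordinary matrices *classes*. By (F2) there are $O_r(1)$ classes. A class is connected and avoids each $\partial O_\omega$, so all its members meet the same list of cells. Define ordinary matrices $V$ and their classes in the same way, using $\Pi'$. Then (2) holds for them too.

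**Classes with disjoint lists.** Let $\Gamma$ be a class of matrices $U$ and $\Gamma'$ a class of matrices $V$, with disjoint lists. Suppose that $\det(U^TV)=0$ somewhere on $\Gamma\times\Gamma'$. The two flats then share a point, which lies in the closure of some cell. By (2), that cell is on both lists, a contradiction.

So the determinant never vanishes on the connected set $\Gamma\times\Gamma'$, and its sign is constant there. The input pairs in $\Gamma\times\Gamma'$ form a block of the first kind. Pairs of ordinary inputs whose lists intersect already lie in a block of the second kind.

**The remaining inputs.** Let $K$ be the field generated by the $s=O_r(1)$ coefficients of $f$. The boundary of an open set is nowhere dense. By (F2), the matrices that are not ordinary therefore lie in the zero set of a nonzero polynomial with coefficients algebraic over $K$.

Suppose that $j$ input matrices are not ordinary. Adjoining their entries to $K$ gives transcendence degree at most $s+j(Nk-1)$ over $\mathbb Q$. By genericity this degree is at least $jNk$, so $j\le s$. Pair each of these matrices with the whole opposite side, split by sign. This adds $O_r(1)$ blocks of the first kind and completes the cover.

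**Computation.** Draw samples of constant size from $A$ and $B$, taking the whole set if it is small. By (F3), with probability at least $1/2$ they estimate the proportion of flats meeting every possible cell within $r^{-N}$. Using (F2), choose $f$ for the samples as a semialgebraic function of them.

The list and the class of each input matrix can then be found in constant time. Check the size bounds, with a larger $C$, and repeat if they fail. The expected number of trials is at most two. $\square$

By quantifier elimination, this procedure consults the matrices only through the signs of a fixed finite list of integer polynomials. Each polynomial is evaluated on a bounded number of matrices.

*Proof of Theorem 3.2.* Suppose first that the input is generic. Apply Lemma A.1 to the last test. Since $\det(U^TV)=\det(V^TU)$, we may apply it again to each block of the second kind with the two sides exchanged.

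Up to the constant $C$, the first application divides the sizes of the sides by $r^k$ and $r^{N-k}$. The second divides them by $r^{N-k}$ and $r^k$. We obtain $O_r(1)$ blocks on which the last test is constant, and at most $C^2r^{2N-2}$ blocks with both sides of size at most $C^2n/r^N$.

Recurse on the former with $q-1$ tests, and on the latter with $q$ tests. Let $W_q(n)$ denote the worst-case weight or expected time. Then $W_0(n)=O(n)$, $W_q(n)=0$ for $n<1$, and
$$W_q(n)\le O_r(1)\,W_{q-1}(n)+C^2r^{2N-2}\,W_q(C^2n/r^N)+O_r(n).$$
Put $\alpha=2-2/N+\delta$. Choose $r$ so large that $C^2r^{-N}\le\frac12$ and
$$C^2r^{2N-2}(C^2r^{-N})^\alpha=C^{2+2\alpha}r^{-N\delta}\le\tfrac12.$$
Induction on $q$ and $n$ gives $W_q(n)=O(n^\alpha)$.

Now let the input be arbitrary. Replace each test by the $2^{2Nk}$ tests with matrices $U_a+tS$ and $V_b+tS'$, where $S,S'\in\{\pm1\}^{N\times k}$ and $t>0$ is small.

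The polynomial $\det(U^TV)$ is nonzero and affine in each entry separately. So its value at the center of a cube is the average of its values at the corners, and the corner values cannot all vanish. If the original sign is zero, both strict signs therefore occur among the new tests. If it is nonzero, all the new tests share it.

Perturb every entry of every new matrix by a much smaller amount, so that the family becomes generic. Strict signs persist, so the new signs determine the original ones. The generic case now gives the cover.

To run the algorithm, treat $t$ and the later perturbations as successively smaller infinitesimals, as in Edelsbrunner and Mücke (1990). A sign query involves a bounded number of them. It is answered in constant time from the dominant nonzero term of the expansion. Only finitely many queries are possible on a given input, so the answers agree with those for some real generic perturbation. $\square$

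*Proof of Corollary 3.3.* Lift each vertex $x$ to $(1,x)\in\mathbb R^N$, where $N=d+1$. Adjoin the standard basis of $\mathbb R^N$ to the vertex list of each simplex in the first family.

Two simplices meet exactly when their combined list has a nonzero linear dependency that is nonnegative on the first vertex set, nonpositive on the second, and zero on the adjoined vectors. For a spanning list, the sign patterns of the dependencies are determined by the signs of the maximal minors (Björner et al., 1999, Chapter 3).

A maximal minor has the form $\det[W\,|\,V]$, where $W$ comes from the first list and the $k$ columns of $V$ from the second. If $k=0$ or $k=N$, we split one family by the sign of the minor. Otherwise $\det[W\,|\,V]=\det(U^TV)$, where $U$ is a suitably scaled basis of $\ker W^T$, or $U=0$ if $W$ is rank deficient. Apply Theorem 3.2 and examine one pair in each block. $\square$

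## B Proof of Theorem 3.1

Let $\eta$ be a small power of $1/2$, to be chosen in terms of $d$ and $\epsilon$. In this appendix, the constants in $O(\eta)$ depend only on $d$.

### B.1 Profiles

Let $C_P$ be the Cholesky factor of $\Sigma_P$, and put $T_P(z)=\mu_P+C_Pz$, so that $T_P\gamma=P$. Write affine maps as matrices with indices $0,\dots,d$. For a pair $(P,Q)$, set
$$g=T_P^{-1}T_Q=\begin{pmatrix}1&0\\ b&G\end{pmatrix}.$$
The norms of $G$, $G^{-1}$ and $b$ are $O(\Delta^2)$.

Permuting the columns of $C_P$ and $C_Q$ preserves $T_P\gamma=P$ and $T_Q\gamma=Q$, and permutes the rows and columns of $G$. By Gaussian elimination with complete pivoting, some choice of the two permutations gives
$$G=L\Lambda R,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),$$
where $L$ is unit lower triangular, $R$ is unit upper triangular, and both have entries in $[-1,1]$. Put $c=L^{-1}b$.

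For any such factorization, $L^{\pm1}$ and $R^{\pm1}$ have norms bounded in terms of $d$. So, for a common bound $H=O(\Delta^2)$ with $H\ge1$,
$$1/H\le|\lambda_k|\le H,\qquad|c_k|\le H.$$
Put $s=H^2/\eta$ and $c_k^*=c_k+s\lambda_k$. Then
$$|c_k^*-s\lambda_k|\le\eta\,s|\lambda_k|. \tag{3}$$

We locate these quantities in closed intervals of two types.

- For the entries of $L$ and $R$, divide $[-1,1]$ into intervals of length $\eta$.
- For $c_k$ and $c_k^*$, put $\tau=\eta/H$. Cover $[-2sH,2sH]$ by the *central* interval $[-\tau,\tau]$ and $O(\log\Delta)$ *geometric* intervals $\pm[\tau(1+\eta)^j,\tau(1+\eta)^{j+1}]$, $j\ge0$.

A **profile** consists of the two permutations and one interval for each of $L_{ik}$ $(i>k)$, $R_{kj}$ $(j>k)$, $c_k$ and $c_k^*$. A pair *has* the profile if, after these permutations, the leading principal minors of $G$ are nonzero and every quantity lies in its interval. There are $O((\log\Delta)^{2d})$ profiles, and every pair has at least one.

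**Lemma B.1.** *Whether a pair has a given profile is determined by $O(1)$ tests of the form in Theorem 3.2, with $N=d+1$.*

*Proof.* Let $1\le k\le d$, and fix a $k\times N$ matrix $X$ and an $N\times k$ matrix $Y$. Then $\det(XgY)$ is a test of the required form, with $U_P=(XT_P^{-1})^T$ and $V_Q=T_QY$.

Write $g[I;J]$ for the minor with ordered row list $I$ and column list $J$. Put $[k]=(1,\dots,k)$, $M_k=g[[k];[k]]$ and $M_0=1$. Each $M_k$ with $k\ge1$ is a test. When none vanishes, $\lambda_k=M_k/M_{k-1}$ and
$$L_{ik}=\frac{g[[k-1],i;\,[k]]}{g[[k];[k]]},\qquad R_{kj}=\frac{g[[k];\,[k-1],j]}{g[[k];[k]]},\qquad c_k=\frac{g[[k];\,[k-1],0]}{g[[k-1],0;\,[k-1],0]}.$$
The first two are the usual elimination formulas.

In the third, the denominator equals $M_{k-1}$, because row $0$ of $g$ is $(1,0,\dots,0)$. The numerator equals $M_{k-1}c_k$, because $L^{-1}[G\,|\,b]=[\Lambda R\,|\,c]$ and multiplication by $L^{-1}$ preserves minors with rows $[k]$. The same formula gives $c_k^*$ if we first add $s$ times column $k$ to column $0$.

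In each ratio, the two determinants differ in a single row or a single column. By multilinearity, the numerator minus $t$ times the denominator is again of the form $\det(XgY)$, for every real $t$. Its sign and the sign of the denominator compare the ratio with $t$. Take $t$ to be each endpoint of the prescribed interval. $\square$

**Lemma B.2.** *If $(P,Q)$ and $(P',Q')$ have a common profile, then some invertible affine map $T$ satisfies $\rho(TP,P')+\rho(TQ,Q')=O(\eta)$.*

*Proof.* Mark the quantities of the second pair with primes. By (3), $|c_k^*|>\tau$, so the interval of $c_k^*$ is geometric. Using (3) again gives $\lambda_k'/\lambda_k=1+O(\eta)$.

Let $J$ be the diagonal matrix with $J_{kk}=c_k'/c_k$ if the interval of $c_k$ is geometric, and $J_{kk}=1$ otherwise. Then $J=I+O(\eta)$, and
$$c'=Jc+e,\qquad|e_k|\le2\tau\le2\eta|\lambda_k|.$$
Define affine maps
$$\phi(z)=c+\Lambda z,\qquad\phi'(z)=c'+\Lambda'z,\qquad S(z)=\Lambda^{-1}J^{-1}(e+\Lambda'z).$$
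Then $S$ is within $O(\eta)$ of the identity, and $\phi'=J\phi S$. Since $g=L\phi R$ and $g'=L'\phi'R'$, we obtain
$$g'=h_1gh_2,\qquad h_1=L'JL^{-1},\quad h_2=R^{-1}SR'. \tag{4}$$
Both $h_1$ and $h_2$ are affine maps within $O(\eta)$ of the identity.

Take $T=T_{P'}h_1T_P^{-1}$. Then $TP=T_{P'}h_1\gamma$, and (4) gives $TQ=T_{Q'}h_2^{-1}\gamma$. By invariance,
$$\rho(TP,P')+\rho(TQ,Q')=\rho(h_1\gamma,\gamma)+\rho(h_2^{-1}\gamma,\gamma)=O(\eta).\qquad\square$$

### B.2 The Algorithm

**First stage.** For each profile, apply Theorem 3.2 to the tests of Lemma B.1. Keep the blocks whose pairs have that profile, which is checked on one pair per block. These blocks cover all pairs, with weight and expected time $O(n^{2-2/(d+1)+\delta}(\log\Delta)^{2d})$.

Choose $\eta$ so that the error in Lemma B.2 is at most $\epsilon$. In particular, $\rho$ varies by at most $1$ on each block.

**Second stage.** By invariance and compactness, there are constants $D_0$ and $\rho_0$ such that $\rho\le2$ implies $D\le D_0$, and $D\le D_0$ implies $\rho\le\rho_0$. Pick a pair $(P_0,Q_0)$ in each block $A\times B$.

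If $D(P_0,Q_0)>D_0$, then $\rho\ge1$ throughout the block. The block is therefore $\epsilon$-congruent, and we output it.

Otherwise $A\cup B$ lies within distance $2\rho_0+2$ of $P_0$. Apply $T_{P_0}^{-1}$ and use the coordinates $(\mu,\Sigma)$. The points now lie in a fixed compact set on which $\rho$ is comparable to Euclidean distance. Their nonzero Euclidean distances fall into $O(\log\Delta)$ dyadic ranges $[\sigma,2\sigma)$, with $\sigma=O(1)$.

For each $\sigma$, take the grid of side $\eta\sigma$. For every two cubes whose centers are between $\sigma/2$ and $3\sigma$ apart, form the product of the part of $A$ in the first and the part of $B$ in the second. Output the nonempty products. For small $\eta$, they cover every pair in $A\times B$ at Euclidean distance in $[\sigma,2\sigma)$.

Each side of such a block has $\rho$-diameter $O(\eta)\sigma$, while $\min\{1,\rho\}=\Omega(\sigma)$ on its pairs. So for small $\eta$ it is $\epsilon$-congruent, with $T$ the identity.

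Each cube has $O(1)$ partners, so this stage multiplies the weight by $O(\log\Delta)$. The cubes are found by successive bisection and matched by sorting. The resulting factor $\log n$ in the time is absorbed by decreasing $\delta$. This proves the first statement of the theorem.

**Zero means.** Write $C_P=\alpha_PT_P$, where $\alpha_P$ is the top left entry of $C_P$. The $d\times d$ matrix $T_P$ now has first row $(1,0,\dots,0)$, so it represents an affine map of $\mathbb R^{d-1}$. The matrix $T_P^{-1}T_Q$ and its inverse have norm at most $\Delta^2$.

Run the first stage on these maps, with $N=d$. Then split both sides of each block so that $\alpha$ varies by a factor at most $1+\eta$ on each part. This multiplies the weight by $O(\log\Delta)$.

By (4), any two pairs in a resulting block satisfy $C_{P'}^{-1}C_{Q'}=h_1C_P^{-1}C_Qh_2$, for linear maps $h_1,h_2$ of $\mathbb R^d$ within $O(\eta)$ of the identity. The end of the proof of Lemma B.2 applies with $C_P$ in place of $T_P$. The second stage applies in the same way. $\square$

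## C Proofs of Lemma 3.4 and Corollary 3.5

*Proof of Lemma 3.4.* Let $F$ be regular, and take two pairs in an $\epsilon$-congruent block. Invariance and the two properties give
$$|F_0(P',Q')-F_0(P,Q)|\le C\epsilon\min\{1,\rho(P,Q)\}\,(1+F_0(P,Q))\le C\epsilon(1+1/c)\,F_0(P,Q).$$
This proves the second statement.

The distance $\rho$ is regular by the triangle inequality. For the others, let $e^{u_1}\ge\dots\ge e^{u_d}$ be the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$. Let $m_P$, $m_Q$ and $\bar m$ be the Mahalanobis lengths of $\mu_P-\mu_Q$ for the covariances $\Sigma_P$, $\Sigma_Q$ and their average. Writing $\mathrm{Bh}$ for the Bhattacharyya distance, we have
$$
\begin{aligned}
D&=\tfrac12\big\|(e^{u_i}-1)_i\big\|_2+\tfrac12\big\|(e^{-u_i}-1)_i\big\|_2+\tfrac1{\sqrt2}(m_P+m_Q),\\
2\,KL(P|Q)&=\sum_i(e^{u_i}-1-u_i)+m_Q^2,\\
8\,\mathrm{Bh}&=4\sum_i\log\cosh(u_i/2)+\bar m^2 .
\end{aligned}
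$$
These expressions are affine-invariant. Let $F_0$ be $D$, $\sqrt{KL}$ or $\sqrt{\mathrm{Bh}}$.

For property 1, normalize $Q=\gamma$. When $F_0$ is below a small constant, the formulas give $\|\mu_P\|+\|\Sigma_P-I\|=O(F_0)$. Hence $\rho=O(F_0)$.

For property 2, move the pair by a total distance at most $t\le1$. By (1) and the min-max principle, each $u_i$ changes by $O(t)$. Also by (1), the changes in $m_Q$, $m_P$ and $\bar m$ are, respectively,
$$O(t)\big(1+m_Q+e^{u_1/2}\big),\qquad O(t)\big(1+m_P+e^{-u_d/2}\big),\qquad O(t)(1+\bar m).$$
We have $e^{u_1/2}=O(1+\sqrt{KL})$ and $e^{u_1/2}+e^{-u_d/2}=O(1+D)$. Finally, each function $\varphi$ among
$$|e^{\pm u}-1|,\qquad(e^u-1-u)^{1/2},\qquad(\log\cosh(u/2))^{1/2}$$
is locally Lipschitz, with $|\varphi'|\le C(1+\varphi)$ almost everywhere. In each case $F_0$ is a fixed norm of a vector whose coordinates change by $O(t)(1+F_0)$. Property 2 follows. $\square$

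*Proof of Corollary 3.5.* Build the cover with a sufficiently small multiple of $\epsilon$, and let $W$ be its weight. Define the *value* of a block as $F$ at one of its pairs.

For part 1, given $P$, take the block $A\times B$ of least value with $P\in A$, and return any member of $B$. Lemma 3.4 gives the approximation factor.

For part 2, add the transpose of every block, with the same value. For $P\neq Q$, let $\tilde F(P,Q)$ be the least value of a block containing $(P,Q)$, and put $\tilde F(P,P)=0$. Then $\tilde F$ is symmetric and
$$F/(1+\epsilon)\le\tilde F\le(1+\epsilon)F.$$
So the exact DBSCAN hierarchy of $\tilde F$ has the required property, and it remains to compute it.

Start the neighbor set of each $P$ as $\{P\}$, and process the blocks in increasing order of value. For each block $A\times B$ and each $P\in A$, insert the first $\min\{|B|,\mathrm{minPts}\}$ members of $B$ into the neighbor set of $P$. The value at which this set first has $\mathrm{minPts}$ elements is the core distance of $P$. This takes time $O(\mathrm{minPts}\cdot W\log n)$, apart from sorting the blocks.

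In each block, choose $P^*\in A$ and $Q^*\in B$ of least core distance. Create the edges $PQ^*$ for $P\in A$ and $P^*Q$ for $Q\in B$. Label each edge by the maximum of the block's value and the core distances of its ends.

An edge with label at most $t$ joins core points with $\tilde F\le t$. Conversely, let $P,Q$ be distinct core points at radius $t$ with $\tilde F(P,Q)\le t$. Their pair lies in a block of value at most $t$, and the walk $P,Q^*,P^*,Q$ has all labels at most $t$. So this graph, which has $O(W)$ edges, has the correct components at every level. Kruskal's algorithm gives the hierarchy.

The logarithmic factors are absorbed by decreasing $\delta$. For this we may assume $W\le n^2$, since otherwise we can evaluate all pairs directly. $\square$

## D Proof of Theorem 4.1

**Points and slabs.** Put $w=n^{-2/(d+1)}$. Choose points $x_1,\dots,x_n$ uniformly in $[0,1]^d$. Choose affine functions $h_1,\dots,h_n$ of the form
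$$h(x)=x^{(d)}-a_0-\sum_{l<d}a_lx^{(l)},$$
with $(a_0,\dots,a_{d-1})$ uniform in $[-d,2]\times[0,1]^{d-1}$. All choices are independent.

Call $(i,j)$ an *incidence* if $|h_j(x_i)|\le w$. Conditioning on everything except $a_0$ shows that this has probability $2w/(d+2)$.

Fix a constant $K$, to be specified below. We claim that, with probability $1-O(n^{-3})$, all index sets $I,J$ satisfy
$$|h_j(x_i)|\le Kw\ \text{ on }I\times J\quad\Longrightarrow\quad\min\{|I|,|J|\}=O(\log n). \tag{5}$$

To prove this, fix $d+1$ of the points. Almost surely their lifts $(1,x_i)$ form a basis of $\mathbb R^{d+1}$. Let $v>0$ be the absolute value of its determinant. Define two regions of $\mathbb R^d$:

- $Z$ consists of the $x$ for which all coordinates of $(1,x)$ in this basis lie in $[-1,1]$.
- $Z'$ consists of the parameters of those $h$ with $|h|\le Kw$ at all $d+1$ points.

These regions are sections at height one of parallelepipeds in $\mathbb R^{d+1}$ centered at the origin. The parallelepipeds have volumes $2^{d+1}v$ and $(2Kw)^{d+1}/v$. Each contains the cone from the origin over its section, so
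$$\operatorname{vol}(Z)\operatorname{vol}(Z')\le(d+1)^2(4Kw)^{d+1}=C_1^2/n^2$$
for a constant $C_1$. One of the two regions therefore has volume at most $C_1/n$.

Given the $d+1$ points, the number of other points, or of functions, in that region is binomial with mean at most $C_1$. It reaches $m=\lceil\log n\rceil$ with probability at most $C_1^m/m!$, which is below $n^{-d-4}$ for large $n$. Take a union bound over the at most $n^{d+1}$ choices of points.

Now let $I\times J$ satisfy the hypothesis of (5), with $|I|>d$. Choose $d+1$ points indexed by $I$ that maximize $v$. By Cramer's rule, all points indexed by $I$ lie in $Z$. All functions indexed by $J$ lie in $Z'$. This proves (5).

Let $y_j=(0,\dots,0,a_0)$ be the point where $h_j$ vanishes on the last axis. With probability $1-O(n^{-4})$, the last coordinates of the $2n$ points $x_i,y_j$ differ pairwise by at least $n^{-6}$.

The exceptional events contribute $O(1/n)$ to the expected number of incidences. We can therefore fix an outcome that satisfies (5), has this separation, and has $\Omega(n^2w)$ incidences.

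**The Gaussians.** Let $\nu_j$ be a unit normal to $\{h_j=0\}$, and set
$$P_i=\mathcal N(w^{-2}x_i,\ I),\qquad Q_j=\mathcal N\big(w^{-2}y_j,\ I-(1-w^2)\nu_j\nu_j^T\big).$$
All covariances have norm $1$, because $d\ge2$. By (1) and the separation of the means, the spread is $n^{O(1)}$.

Since $1\le\|\nabla h_j\|\le\sqrt d$ and $\|x_i-y_j\|=O(1)$,
$$\frac{|h_j(x_i)|}{\sqrt d\,w^3}\le\|\mu_{P_i}-\mu_{Q_j}\|_{\Sigma_{Q_j}^{-1}}\le\frac{|h_j(x_i)|}{w^3}+O(w^{-2}).$$
The remaining terms of $D(P_i,Q_j)$, and those of $KL(P_i|Q_j)$ as written in Appendix C, are nonnegative and $O(w^{-2})$. So for $F_0=D$ or $F_0=\sqrt{KL}$, there are $c,C>0$ depending only on $d$ such that
$$c\,\frac{|h_j(x_i)|}{w}\le w^2F_0(P_i,Q_j)\le C\Big(1+\frac{|h_j(x_i)|}{w}\Big). \tag{6}$$
Take $K=2C\kappa/c$.

**Counting.** Let $A\times B$ be a block of the cover that contains $(P_i,Q_j)$ for some incidence $(i,j)$. Put $I=\{i:P_i\in A\}$ and $J=\{j:Q_j\in B\}$. Since $F_0$ varies by a factor at most $\kappa$ on the block, (6) gives $|h_j(x_i)|\le Kw$ on all of $I\times J$.

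By (5), the number of incidences in the block is at most
$$|I||J|\le O(\log n)\,(|A|+|B|).$$
Every incidence lies in some block. Summing over the blocks shows that the weight of the cover is
$$\Omega(n^2w/\log n)=\Omega\big(n^{2-\frac2{d+1}}/\log n\big).\qquad\square$$
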